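# Worst-Case Horizon and Density Limits for Safe Navigation in Predictable Crowds, with Distributed Koopman Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors and in the worst case over obstacle motions, how dense a crowd a robot can traverse and how far ahead it must predict. The robot has speed $u$. The obstacles have collision radius $r$, move at speed at most $V\ge u$, and do not react to the robot. Each single snapshot is assumed sub-Poisson with intensity $\lambda$, while the dependence over time is arbitrary. In the plane, let $\varepsilon=\lambda(rV/u)^2$ and $\tau=rV/u^2$. Suppose that $\varepsilon$ is below a universal constant, that the robot can accelerate at rate $u/\tau$, and that occupancy forecasts are accurate to a few radii. Then a model predictive controller with horizon $O(\tau+\tau\log(T/(\tau\beta))/\log(1/\varepsilon))$ is, with probability at least $1-\beta$, recursively feasible and collision-free up to time $T$ from 98% of its starting region. For $V\ge4u$, the density condition and, on long missions, the horizon are of optimal order. Analogous results hold in every dimension $d\ge2$. Finally, for Poisson obstacles carried by an unknown steady, incompressible, Lipschitz flow, a distributed Koopman model learned from polynomially many independent pairs of noise-free, polynomially fine images supplies the required forecasts.

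## I. Introduction

A model predictive control (MPC) scheme avoids moving obstacles only as long as its optimization problem has a solution. Accurate prediction does not ensure this. A robot can satisfy every constraint within its horizon and still enter a state from which collision is inevitable [2]. If the obstacles are faster than the robot, neither stopping nor fleeing is a safe fallback.

Azarbahram, Liu and Incremona [1] proposed an architecture for such environments. Several cameras jointly learn a Koopman model of the obstacle density, and its thresholded forecasts become MPC constraints. They prove that the learning iteration converges and support safety by simulation. Their forecasts are occupancy pictures, with no obstacle identities or tracks. This suggests asking whether a condition on individual pictures can guarantee safe navigation, and what horizon, sensing range and amount of data the guarantee requires.

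Existing guarantees leave this question open. Passive safety ensures only that the robot is at rest when a collision occurs [3]. Conformal MPC is safe provided that it remains feasible [4]. The scheme in [5] is recursively feasible, but it predicts to the end of the mission and assumes that this full problem is initially feasible. The recent planner in [6] certifies each plan without guaranteeing that a next one exists.

The closest results come from percolation theory. Karaman and Frazzoli found a phase transition for flight through a static random forest [7] and studied limited sensing range in that model [8]; see also [9]. Stauffer [10], Sidoravicius and Stauffer [11], and Baldasso and Teixeira [12] study evasion of Brownian particles, random walks and the exclusion process, respectively. Their evader knows the entire future, and the finite-speed results exploit the particular dynamics. Evasion of finitely many known trajectories is treated in [13].

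We allow arbitrary bounded-speed motions and constrain only the law of each snapshot. In dimension $d\ge2$, the relevant length, time and density are

$$
\rho=r\,(V/u)^{1/(d-1)},\qquad \tau=\rho/u,\qquad \varepsilon=\lambda\rho^d. \tag{1}
$$

For nonreactive obstacles with sub-Poisson snapshots, we prove three results.

1. For small $\varepsilon$ and accurate forecasts, an MPC with horizon $H\ge C\tau$ fails before time $T\ge\tau$ with probability at most $(T/\tau)\varepsilon^{c(H/\tau)^{d-1}}$, from most starting positions. With a slowly growing horizon, it is safe forever with any prescribed probability below one (Theorem 1).
2. For Poisson obstacles in an unknown steady, incompressible, Lipschitz flow, distributed Koopman learning provides these forecasts from polynomially many noise-free image pairs (Theorem 2).
3. For $V\ge4u$, the exponent $(H/\tau)^{d-1}$ is optimal in the worst case. For large $\varepsilon$, some crowds cannot be evaded even with full knowledge of the future (Theorem 3).

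The constants depend only on $d$. They are very conservative, so the results are scaling laws and do not give tuning rules.

The proof adapts three known ideas. Sorting defects by scale is familiar from fault-tolerant computation [14], and our sorting rule is a parking process on a tree [15]. Avoiding local bad events while barely changing marginal laws is in the spirit of the local lemma [16]. We combine them so that the losses over all scales are summable, which gives the optimal exponent.

Section II states the model. Section III presents the controller and the learning scheme. Section IV constructs the worst-case crowds, and Section V concludes.

*Notations and definitions.* We write $B(s)$ for the closed Euclidean ball of radius $s$ about the origin, and $Q_L=[-L/2,L/2]^d$. The symbol $|\cdot|$ denotes volume or, for finite sets, cardinality. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The positive constants $c,C$ depend only on $d$ and may change between occurrences.

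## II. Preliminaries and Problem Statement

### A. Robot and crowd models

Fix a deterministic reference route $g(t)$. Positions and velocities are measured relative to it, so following the route means keeping the robot position $z(t)$ near the origin. As after the feedback linearization in [1], the robot is a double integrator. A trajectory is *admissible* if $\|\dot z\|\le u$ and $\dot z$ is Lipschitz with constant $u/\tau$.

A *crowd* is a random countable family of $V$-Lipschitz curves $p_i(t)$, $t\ge0$, unaffected by the robot, with $V\ge u$. Its snapshot is $\Pi_t=\{p_i(t)\}$. A *collision* occurs when $\|z(t)-p_i(t)\|\le r$ for some $i$.

**Assumption 1 (sub-Poisson snapshots).** For all $t\ge0$, all $n\ge1$ and all measurable $\phi\ge0$,

$$
\mathbb E\sum_{i_1,\dots,i_n\ \mathrm{distinct}}\phi\big(p_{i_1}(t),\dots,p_{i_n}(t)\big)\le\lambda^n\int_{(\mathbb R^d)^n}\phi .
$$

This holds for Poisson obstacles with i.i.d. displacement paths independent of their initial positions, and for Poisson obstacles carried by an incompressible flow. It also holds for interacting crowds whose snapshots are Gibbs with a nonnegative potential and activity $\lambda$. Nothing is assumed about the joint law of two snapshots.

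From now on, units are chosen so that $\rho=\tau=1$. Thus

$$
u=1,\qquad \lambda=\varepsilon,\qquad r\le1,\qquad V=r^{1-d}. \tag{2}
$$

### B. Forecasts and Koopman preliminaries

The *frames* are the nonnegative multiples of $\Delta=r/V=r^d$. A forecast for frame $t$ is an open keep-out set $\mathcal O_t$. It is *valid* on a region $U$ if

$$
(\Pi_t+B(3r))\cap U\ \subseteq\ \mathcal O_t\cap U\ \subseteq\ \Pi_t+B(7r). \tag{3}
$$

The open $4r$-neighborhood of $\Pi_t$ is called the *exact* forecast.

If obstacles advance by a map $F$ between frames, the Koopman operator is $\phi\mapsto\phi\circ F$. Project it on the indicators of a grid of pixels $a,b,\dots$. The transposed matrix, which propagates pixel counts, is the Ulam matrix [17]

$$
K_{ba}=|a\cap F^{-1}(b)|/|a|. \tag{4}
$$

### C. Problem statement

Given a mission time $T\ge1$ and a risk $\beta\in(0,1/2)$, we seek a controller that stays feasible, follows the route and avoids all collisions with probability at least $1-\beta$. We will show that, for small $\varepsilon$, the required horizon is governed by

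$$
H^*=\left(\frac{\log(T/\beta)}{\log(1/\varepsilon)}\right)^{1/(d-1)}. \tag{5}
$$

## III. Main Results

We first describe the controller. Fix

$$
D=6d,\qquad M=2^{24}\,84^d D,\qquad \varepsilon_0=M^{-16d}.
$$

Choose sizes satisfying $M^2\le L_n\le L_{n+1}\le2L_n$. Epoch $n$ is the interval $[t_n,t_{n+1})$, where $t_0=0$ and $t_{n+1}=t_n+DL_n$. Its forecasts are called valid if (3) holds on $Q_{3L_n}$ at all its frames.

A *free arc* of epoch $n$ is an admissible trajectory on $[t_n,t_{n+1}]$ that has zero velocity at both ends, stays in $Q_{3L_n}$, and satisfies $z(t)\notin\mathcal O_t$ at every frame of the epoch. Let $\mathcal R_n$ be the set of pairs in $Q_{L_n}\times Q_{L_{n+1}}$ joined by a free arc. It is compact by the Arzelà–Ascoli theorem. The terminal set consists of the positions that can reach at least half of the next cube:

$$
\mathcal V_n=\Big\{x\in Q_{L_n}:\ |\{y:(x,y)\in\mathcal R_n\}|\ge\tfrac12|Q_{L_{n+1}}|\Big\}.
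$$

At time $t_n$ the controller solves

$$
\begin{aligned}
\min_{\bar z}\quad&\int_{t_n}^{t_{n+1}}\big(\|\bar z\|^2+\|\ddot{\bar z}\|^2\big)\,dt\\
\text{s.t.}\quad&\bar z\text{ is a free arc of epoch }n,\\
&\bar z(t_n)=z(t_n),\qquad \bar z(t_{n+1})\in\mathcal V_{n+1}.
\end{aligned} \tag{6}
$$

The cost plays no role in the proofs, and any feasible solution may be used.

**Algorithm 1 (MPC with a majority terminal set).**

1. Obtain the forecasts for epoch $0$, and start in $\mathcal V_0$ with $\dot z=0$.
2. At each time $t_n$, obtain the forecasts for epoch $n+1$, keeping those for epoch $n$ unchanged.
3. Solve (6), follow the solution until $t_{n+1}$, and return to step 2.

The prediction horizon is two epochs. For constant size $L$, it equals $H=2DL$.

### A. Recursive feasibility from single-snapshot statistics

Fix $L\ge M^2$. Let $\ell_k=M^{(k+1)^2}$, and let $\kappa\ge0$ be the largest integer with $M^{\kappa+1}\ell_\kappa\le L$. A *$k$-cell* is a half-open cube of the grid $\ell_k\mathbb Z^d$. These grids are nested.

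Sort the points of $\Pi_t\cap Q_{3L}$ as follows. For $k=0,\dots,\kappa$ in turn, each $k$-cell takes $k+1$ of its still unassigned points, or all of them if there are fewer. The points taken have *class $k$*. Those left at the end are *overflow* points, and their number is $J_t$.

Each frame is sorted separately, so an obstacle may change class at every frame. An epoch of length $DL$ is *good* if the average of $J_t$ over its frames is at most $L^{d-1}/M$. The first lemma shows that bad epochs are rare.

**Lemma 1.** *Under Assumption 1 with $\varepsilon\le\varepsilon_0$, an epoch fails to be good with probability at most $e\,\varepsilon^{L^{d-1}/(2M)}$.*

*Proof.* For a finite set $S$, let $n_k(S)$ be the number of $k$-cells that it meets, and put

$$
\operatorname{ex}(S)=|S|-\sum_{k=0}^{\kappa}(k+1)n_k(S).
$$

Call a cell *active* if it and each of its ancestors up to level $\kappa$ leave at least one point unassigned after their turns. Let $S$ consist of all the points in active $0$-cells. An active cell of positive level has an active child, so the active cells are exactly those meeting $S$. An active $k$-cell passes on what it receives minus $k+1$, and inactive children pass it nothing. Summing over the active cells gives $J_t=\operatorname{ex}(S)$.

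Put $\varphi=\varepsilon^{-1/2}\ge M^{8d}$. Let $U$ be the union of the $\kappa$-cells meeting $Q_{3L}$, and let $m$ be their number. Assumption 1 gives

$$
\mathbb E\varphi^{J_t}\le\mathbb E\sum_{S\subseteq\Pi_t\cap U}\varphi^{\operatorname{ex}(S)}\le\sum_{n\ge0}\frac{\varepsilon^n}{n!}\int_{U^n}\varphi^{\operatorname{ex}(\{x_1,\dots,x_n\})}dx=Z_\kappa^{m}.
$$

Here $Z_k$ is the same series over one $k$-cell, with only the levels up to $k$ counted in $\operatorname{ex}$. The series factorizes over subcells, and every nonempty configuration receives the extra factor $\varphi^{-(k+1)}$. Hence

$$
Z_0=1+\varphi^{-1}\big(e^{M^d/\varphi}-1\big),\qquad Z_k=1+\varphi^{-(k+1)}\big(Z_{k-1}^{M^{(2k+1)d}}-1\big).
$$

We have $M^d\le\varphi$, and $2M^{(2k+1)d}\le\varphi^k$ for $k\ge1$. Induction therefore gives $Z_k\le1+2\varphi^{-(k+1)}$.

By maximality of $\kappa$, we have $L/\ell_\kappa<M^{3\kappa+5}$. Thus $m\le(4M^{3\kappa+5})^d\le\varphi^{\kappa+1}/2$, and $\mathbb E\varphi^{J_t}\le e$.

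By convexity, the average $\bar J$ over the frames also satisfies $\mathbb E\varphi^{\bar J}\le e$, whatever their joint law. Markov's inequality concludes the proof. ∎

The next lemma enforces many local constraints while barely changing the law of any two adjacent variables.

**Lemma 2.** *Let $n\ge2$ be even, let $\mu>0$ and $\alpha\in(0,1)$, and let $c_0,\dots,c_n$ be independent and uniform on a cube. Let $F_w=F_w(c_w,c_{w+1})\ge0$ satisfy $\mathbb EF_w\le\mu$ for $0\le w<n$. There is a law of $(c_0,\dots,c_n)$ under which:*

- *almost surely, $F_w\le4\mu/\alpha^2$ for every $w$;*
- *each pair $(c_w,c_{w+1})$, and the pair $(c_0,c_n)$, has density at most $(1-\alpha)^{-2}$ relative to the uniform law.*

*Proof.* Set $F_{-1}=F_n=0$. For even $w$, the function $G_w(c_w)=\mathbb E[F_{w-1}+F_w\mid c_w]$ has mean at most $2\mu$. Draw the even variables independently, each conditioned on $G_w\le2\mu/\alpha$.

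Given them, for odd $w$ the mean of $F_{w-1}+F_w$ over a uniform $c_w$ is at most $G_{w-1}+G_{w+1}\le4\mu/\alpha$. Draw the odd variables independently, each conditioned on $F_{w-1}+F_w\le4\mu/\alpha^2$.

By Markov's inequality, every conditioning event has probability at least $1-\alpha$. Both claims follow. ∎

We now reach the central step, which is deterministic.

**Lemma 3.** *If epoch $n$ is good and its forecasts are valid, then*

$$
|\mathcal R_n|\ge0.99\,|Q_{L_n}||Q_{L_{n+1}}|,\qquad |\mathcal V_n|\ge0.98\,|Q_{L_n}|.
$$

*Proof.* Write $L=L_n$ and $L'=L_{n+1}$, and fix the crowd. We construct a random arc that is almost always free and whose endpoints are well spread.

*Step 1: a family of admissible arcs.* For $0\le k\le\kappa$, divide the epoch dyadically into equal half-open *$k$-windows*, of length

$$
h_k\in[2^kD\ell_k,\ 2^{k+1}D\ell_k).
$$

These partitions are nested. Each has an even number of windows, because $h_k<DL$.

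Attach a *knot* in $Q_{\ell_k}$ to each endpoint of the $k$-windows. Let $\xi_k$ interpolate consecutive knots with the profile $\chi(s)=3s^2-2s^3$, $s\in[0,1]$. Let $\xi_{\rm top}$ interpolate in the same way, over the whole epoch, from a knot in $Q_L$ to a knot in $Q_{L'}$. Set

$$
z=\xi_{\rm top}+\sum_{k=0}^\kappa\xi_k .
$$

This arc is $C^1$ and has zero velocity at both ends. Since $|\chi'|\le3/2$, its speed is at most

$$
\frac{\sqrt d}{D}\Big(\frac94+\frac32\sum_{k\ge0}2^{-k}\Big)\le1.
$$

Since $|\chi''|\le6$ and every window is longer than $4$, the same expression bounds its acceleration. Finally, $\sum_{i\le k}\ell_i\le\frac32\ell_k$ and $\ell_\kappa\le L/M$, so $z(t)+B(7r)\subset Q_{3L}$.

A *hit* is a pair consisting of a frame $t$ and a point of $\Pi_t$ within $7r$ of $z(t)$. By (3), an arc without hits is free.

*Step 2: mean numbers of hits.* Fix all knots above level $k$, including the top ones, and draw the others independently and uniformly. One of the two interpolation weights in $\xi_k(t)$ is at least $1/2$. Hence $z(t)$ has density at most $(2/\ell_k)^d$, and a given point is hit with probability at most $(28r/\ell_k)^d$.

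At each frame, the points that can be hit lie in a cube of side $2\ell_k$. This cube holds at most $3^d(k+1)$ points of class $k$. A $k$-window has at most $2h_k/r^d$ frames. As $d\ge2$, the mean number of class-$k$ hits in it is at most

$$
2\cdot84^d(k+1)\frac{h_k}{\ell_k^d}\le\frac{84^dD\,4^{k+1}}{\ell_k}=:\eta_k. \tag{7}
$$

Similarly, if all knots are independent and uniform, then $z(t)$ has density at most $(2/L)^d$. The epoch is good, so the mean total number of overflow hits is at most

$$
\frac{2DL}{r^d}\cdot\frac{L^{d-1}}M\cdot\Big(\frac{28r}{L}\Big)^d\le2^{-23}. \tag{8}
$$

*Step 3: removing the hits of classes $0,\dots,\kappa$.* For a $k$-window $I$, let $W_k(I)$ be the mean number of hits in $I$ of classes $k,\dots,\kappa$, when the knots below level $k$ are independent and uniform and all others are fixed. Put

$$
\alpha_k=2^{-k-9},\qquad\theta_{\kappa+1}=0,\qquad\theta_k=4\alpha_k^{-2}(\eta_k+\theta_{k+1}).
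$$

Draw the top knots independently and uniformly. We then draw the levels $k=\kappa,\dots,0$ in turn, ensuring that $W_k(I)\le\theta_k$ for every $k$-window $I$.

Suppose the levels above $k$ have been drawn. Then $W_k(I)$ depends only on the two level-$k$ knots at the ends of $I$. Its uniform mean is at most $\eta_k+\theta_{k+1}$. Indeed, (7) covers class $k$, and the bound for the $(k+1)$-window containing $I$ covers the higher classes, if there are any. Lemma 2 with $\alpha=\alpha_k$ supplies the required draw.

Call the resulting law $\widetilde{\mathbb P}$. Solving the recursion gives

$$
\theta_0=\sum_{k=0}^\kappa\eta_k\,2^{(k+1)(k+20)}\le84^dD\sum_{k\ge0}\Big(\frac{2^{22}}M\Big)^{(k+1)^2}\le\frac12 .
$$

No averaging remains in $W_0(I)$, so it is an integer and must be zero. Under $\widetilde{\mathbb P}$, only overflow points can therefore be hit.

*Step 4: the arc remains well spread.* Consider a nonnegative function of the top knots and of one pair of knots per level, each pair being of a type listed in Lemma 2. Integrate out the levels $0,1,\dots,\kappa$ successively. This shows that its $\widetilde{\mathbb P}$-mean is at most its uniform mean times

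$$
\prod_{k\ge0}(1-\alpha_k)^{-2}\le\frac{128}{127}. \tag{9}
$$

The bound applies to functions of $z(t)$ at one fixed time, and to functions of the endpoint pair.

Applying (9) frame by frame in (8), an overflow hit has probability at most $2^{-22}$. The top knots are uniform and the perturbation lies in $Q_{3\ell_\kappa/2}$. Thus the endpoint pair leaves $Q_L\times Q_{L'}$ with probability at most $3d/M\le2^{-22}$. It follows that

$$
1-2^{-21}\le\widetilde{\mathbb P}\big((z(t_n),z(t_{n+1}))\in\mathcal R_n\big)\le\frac{128}{127}\,\frac{|\mathcal R_n|}{|Q_L||Q_{L'}|}.
$$

The last inequality uses (9) and the fact that, under uniform knots, the endpoint pair has density at most $1/(|Q_L||Q_{L'}|)$. This proves the first claim.

Each point of $Q_L\setminus\mathcal V_n$ fails to reach more than half of $Q_{L'}$. Hence $|Q_L\setminus\mathcal V_n|\le0.02|Q_L|$. ∎

The safety guarantee now follows.

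**Theorem 1.** *Let Assumption 1 hold with $\varepsilon\le\varepsilon_0$.*

*(i) Let $H\ge2DM^2$, $L_n=L=H/(2D)$ and $T\ge1$. There is an event, determined by the crowd alone, of probability at least*

$$
1-T\varepsilon^{cH^{d-1}}
$$

*on which the following holds whenever the forecasts are valid. The set $\mathcal V_0$ fills at least 98% of $Q_L$. From every start in it, and for every choice of feasible solutions, (6) is feasible at all $t_n\le T$. The robot stays in $Q_{3L}$ and has no collision on $[0,T]$. In particular, $H=C\max\{1,H^*\}$ gives risk at most $\beta/2$.*

*(ii) For every $\beta>0$, the sizes can be chosen so that the horizon and the distance from the route are $O((\log t)^{1/(d-1)})$ and, given valid forecasts, feasibility and safety hold for all time from 98% of $Q_{L_0}$ with probability at least $1-\beta$. In particular, an infinite collision-free admissible trajectory exists almost surely.*

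*Proof.* Suppose that $z(t_n)\in\mathcal V_n$ and that epoch $n+1$ is good. Free arcs from $z(t_n)$ reach at least half of $Q_{L_{n+1}}$. By Lemma 3, $\mathcal V_{n+1}$ fills 98% of that cube. The two sets intersect, so (6) is feasible, and every feasible solution ends in $\mathcal V_{n+1}$. Feasibility thus persists as long as the epochs are good.

At each frame, (3) keeps the robot farther than $3r$ from all obstacles. Before the next frame, distances change by at most $(V+1)\Delta\le2r$. Hence there is no collision in continuous time.

For (i), at most $2T/H+2\le3T$ epochs must be good. By Lemma 1, the failure probability is at most

$$
3eT\varepsilon^{L^{d-1}/(2M)}\le T\varepsilon^{L^{d-1}/(4M)}=T\varepsilon^{cH^{d-1}}.
$$

This is at most $\beta/2$ once $cH^{d-1}\ge(H^*)^{d-1}+1$.

For (ii), take $L_n^{d-1}=L_0^{d-1}+4M\log(n+1)$. The probability that some epoch is not good is at most

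$$
e\,\varepsilon^{L_0^{d-1}/(2M)}\sum_{n\ge0}(n+1)^{-2},
$$

which is below $\beta$ for large $L_0$. The growth bounds follow from $n\le t_n$. Using exact forecasts and letting $\beta\to0$ gives the last assertion. ∎

**Remark 1.** Problem (6) is nonconvex, and we make no claim about its computational cost. Keeping one half-space per obstacle, as in [1], shrinks the feasible set and is not covered by Theorem 1.

### B. Distributed Koopman learning of valid forecasts

We now obtain the forecasts from data. In this subsection, obstacles and pixels are described in ground coordinates, and forecasts are shifted by $-g(t)$ before use.

**Assumption 2.** The obstacles start as a Poisson process of intensity $\lambda$ and obey $\dot p=f(p)$. The unknown field $f$ is $C^1$, divergence-free and $\Lambda$-Lipschitz, with $\Lambda$ known and $\sup\|f\|+\sup\|\dot g\|\le V$. The training data are $N$ independent pairs $(x^s,y^s)$ of exact pixel counts at two consecutive frames of such a crowd.

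The flow preserves volume, so Assumption 1 holds. The data contain no obstacle labels.

Pixels have side $\delta$ and are divided among the agents according to their fields of view. Let $\mathcal N(b)$ be the set of pixels at distance at most $r$ from pixel $b$. The agent owning $b$ computes row $b$ of a matrix $\widehat K$ by solving

$$
\min_{(\widehat K_{ba})_{a\in\mathcal N(b)}}\ \sum_{s=1}^N\Big(y_b^s-\sum_{a\in\mathcal N(b)}\widehat K_{ba}x_a^s\Big)^2, \tag{10}
$$

with the other entries set to zero. This is the least-squares problem of [1] with the sparsity imposed by the speed bound. Solving (10) and multiplying by $\widehat K$ require only data from the agent's own field of view and a strip around it.

To forecast $j$ frames beyond the latest image $x$, flag pixel $b$ if

$$
\sum_{a\in\mathcal N(b)}(\widehat K^jx)_a>\tfrac12. \tag{11}
$$

The keep-out set is the open $4r$-neighborhood of the flagged pixels.

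**Theorem 2.** *Let Assumption 2 hold with $\varepsilon\le\varepsilon_0$, and take $H=C\max\{1,H^*\}$. For fixed $d,V,\lambda,\Lambda$, one can choose $1/\delta$ and $N$ polynomial in $T/\beta$ so that, with probability at least $1-\beta$ over the data and the crowd, Algorithm 1 with forecasts (10)–(11) satisfies the feasibility and safety conclusions of Theorem 1(i). The forecasts issued at time $t_n$ use only pixels within distance $4VH$ of $g(t_n)$.*

*Proof.* A forecast looks at most $m=\lceil H/\Delta\rceil+1$ frames ahead, and $m\Delta\le2H$. Set

$$
\delta=\frac{r\,e^{-2\Lambda H}}{\sqrt d\,(m+1)},\qquad \nu=\lambda\delta^d\le1,\qquad q=|\mathcal N(b)|\le(5r/\delta)^d .
$$

Pixels have diameter at most $r$. Thus (11) involves only pixels within $2r(m+1)\le2VH+6r$ of $b$. The relevant pixels $b$ meet $g(t)+Q_{3L}+B(4r)$ for some $t\in[t_n,t_n+H]$. This gives the radius $4VH$.

Let $\mathcal A$ be the set of pixels contained in the $4VH$-neighborhood of $g([0,T])$. Its size satisfies $n_{\rm p}\le(2V(T+4H)/\delta)^d$. Outside $\mathcal A$, we may set the counts to zero and the rows of $\widehat K$ equal to those of $K$ without changing the relevant sums.

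*Discretization.* Let $F$ be the time-$\Delta$ flow. It preserves volume and moves points by at most $r$. Hence $K$ in (4) is doubly stochastic, and its row $b$ is supported on $\mathcal N(b)$.

An obstacle at $p$ contributes a probability vector to $K^jx$. Let $e_j$ be the supremum of the distances from $F^j(p)$ to points of the pixels supporting that vector. Then

$$
e_0\le\sqrt d\,\delta,\qquad e_{j+1}\le e^{\Lambda\Delta}e_j+\sqrt d\,\delta,
$$

so $e_j\le r$ for $j\le m$.

Consider the sum in (11) with $K$ in place of $\widehat K$. It is at least $1$ if $b$ contains an obstacle at the forecast time. If it is positive, all of $b$ lies within $3r$ of an obstacle. Therefore (3) holds whenever these sums are computed with error at most $1/4$.

*Propagation of errors.* At most $2T$ images are used online. By Markov's inequality, all their counts in $\mathcal A$ are at most $X=8Tn_{\rm p}/\beta$, except with probability $\beta/4$. Put $\omega=1/(8mqX)$. If $\|\widehat K-K\|_\infty\le\omega$, the error in each sum is at most

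$$
qX\big((1+\omega)^m-1\big)\le2m\omega qX=\tfrac14 .
$$

*Estimation.* Fix $b\in\mathcal A$ and restrict $x$ to $\mathcal N(b)$. Let $k$ be the corresponding row of $K$, written as a column. Set $G=\mathbb Exx^\top$ and $v=\mathbb E\,xy_b$. The counts are independent Poisson variables, so $G=\nu I+\nu^2\mathbf 1\mathbf 1^\top\succeq\nu I$. Given the counts, the obstacles are uniform in their pixels, which gives $v=Gk$.

Suppose the empirical versions $\widehat G,\widehat v$ have entrywise errors at most $\gamma=\omega\nu/(4q)$. Then $\widehat G\succeq\nu I/2$, and the solution of (10) satisfies

$$
\widehat k-k=\widehat G^{-1}\big(\widehat v-v-(\widehat G-G)k\big).
$$

Each entry of the bracket is at most $2\gamma$ in absolute value. Hence $\|\widehat k-k\|_1\le4q\gamma/\nu=\omega$.

Every summand in $\widehat G$ and $\widehat v$ is a product of two Poisson variables of mean $\nu\le1$. By Cauchy–Schwarz, its second moment is at most $15$. There are at most $2n_{\rm p}q^2$ entries over all rows. By Chebyshev's inequality, all errors are at most $\gamma$, except with probability $\beta/4$, when

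$$
N\ge\frac{120\,n_{\rm p}q^2}{\beta\gamma^2}.
$$

Adding the risk $\beta/2$ from Theorem 1 gives total risk at most $\beta$. Both $1/\delta$ and this bound on $N$ are polynomial in $T$, $1/\beta$, $H$ and $e^{\Lambda H}$. Since $H\le C(1+\log(T/\beta))$, they are polynomial in $T/\beta$. ∎

**Remark 2.** Forecast errors may grow like $e^{\Lambda H}$. With a horizon equal to the mission time, as in [5], the estimate above would be exponential in $T$. The logarithmic horizon makes it polynomial. In the plane, with cameras covering tiles of fixed size, each forecast involves $O(\log^2(T/\beta))$ cameras. We do not claim that the degree of the polynomial is optimal.

## IV. Analytical Case-Study: The Worst Crowds

We now show that the orders in Theorem 1 cannot be improved. Throughout this section $V\ge4$, and the robot is subject only to $\|\dot z\|\le1$. The crowds have the form

$$
\Pi_t=\Pi+\Gamma(t), \tag{12}
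$$

where $\Pi$ is Poisson with intensity $\varepsilon$, and $\Gamma$ is deterministic and known to the robot. They satisfy Assumption 1, and each obstacle is perfectly predictable once seen.

### A. Patrolling obstacles

Write $\Gamma=(\Gamma_1,\Gamma_\perp)\in\mathbb R\times\mathbb R^{d-1}$. For $\sigma\le1$, there is a closed curve of length at most $C\sigma r^{2-d}$ that passes within $r/2$ of every point of $[-\sigma,\sigma]^{d-1}$. To obtain it, join at most $Cr^{2-d}$ parallel segments of length $2\sigma$ by links inside the cube.

Let $\Gamma_\perp$ run around this curve at speed $V/2$. By (2), its period is at most $C\sigma r$. Fix $\sigma=\sigma(d)$ so that the period is at most $r/6$.

The first coordinate is either in *patrol* mode, with $\dot\Gamma_1=2$, or in *rush* mode, with $\dot\Gamma_1=V/2$. In both modes $\|\dot\Gamma\|\le V$.

Put $\zeta=z-(\Gamma_1,0)$. At all times, $\dot\zeta_1\le-1$ and $\|\dot\zeta_\perp\|\le1$. In patrol mode we also have $\|\dot\zeta\|\le3$. Tile $\mathbb R^d$ by half-open *boxes* of side $\ell=\sigma/2$, and call a box *occupied* if it contains a point of $\Pi$. The next lemma shows that one obstacle blocks a whole box, however small $r$ is.

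**Lemma 4.** *If $[s-1,s+1]$ is spent in patrol mode and $\zeta(s)$ lies in an occupied box, a collision occurs in $[s-1,s+1]$.*

*Proof.* Let $p\in\Pi$ lie in that box. There is a time $s'$ with $|s'-s|\le\ell$ and $\zeta_1(s')=p_1$. At that time, $\zeta_\perp(s')-p_\perp\in[-\sigma,\sigma]^{d-1}$. Within a further time $r/6$, the curve $\Gamma_\perp$ comes within $r/2$ of this vector. Meanwhile $\zeta$ moves by at most $r/2$. The distance to the obstacle is then at most $r$. ∎

### B. Lower bounds

A *controller with sensing radius $R$* is a measurable rule assigning a trajectory to $\Pi$ and an independent random seed, subject to one condition. Adding or removing obstacles that stay farther than $R$ from the robot during $[0,t]$ must not change the trajectory on $[0,t]$, including its starting point. Memory and computation are unrestricted.

**Theorem 3.** *Let $V\ge4$.*

*(i) There is $\varepsilon_1=\varepsilon_1(d)$ such that, for $\varepsilon\ge\varepsilon_1$, some crowd (12) almost surely admits no infinite collision-free trajectory from any starting point.*

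*(ii) For $\varepsilon\le1/2$ and $R\ge0$, there is a crowd (12) in which every controller with sensing radius $R$ collides by time $T$ with probability at least*

$$
\tfrac12\min\big\{1,\ T\varepsilon^{C(1+R/V)^{d-1}}\big\},
$$

*for every $T\ge6R/V+5$.*

*Proof.* (i) Use patrol mode forever. The path $\zeta$ crosses the midplanes of successive layers of boxes at intervals of at most $\ell$. The boxes at consecutive crossings therefore differ by at most one in each lateral index. By Lemma 4, on a collision-free trajectory all such boxes after time $1$ are empty.

From a given box there are at most $3^{(d-1)n}$ chains of $n$ boxes of this kind. Each is empty with probability $e^{-\varepsilon\ell^dn}$. For $\varepsilon\ge\varepsilon_1:=2d/\ell^d$, the product tends to zero. A countable union over the first box proves (i).

(ii) Let $S=2R/V$. Repeat a cycle consisting of a rush of duration $S$ and a patrol of duration $2S+5$. The cycle length is $P=3S+5$.

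Consider a cycle starting at time $s_0$, and a box with lower corner $w$. Let $A_w$ be the event that no collision has occurred by $s_0$ and that $\zeta(s_0)$ lies in this box. Since $\zeta_1$ decreases, on $A_w$ all obstacles with $p_1<w_1-R-1$ have stayed farther than $R+1$ from the robot. Thus $A_w$ is determined by the seed and by $\Pi\cap\{p_1\ge w_1-R-1\}$.

On $A_w$, at the end of the rush we have

$$
w_1-R-S\le\zeta_1\le w_1-R+S+1 .
$$

Hence $\zeta$ crosses the hyperplane $x_1=w_1-R-S-3$ between $1$ and $2S+4$ time units into the patrol. Its lateral displacement during the cycle is at most $P$. The crossing therefore takes place in one of at most $(2P/\ell+3)^{d-1}$ boxes determined by $w$.

These boxes lie in $\{p_1<w_1-R-1\}$, so their contents are independent of $A_w$. Each is occupied, independently, with probability at least $\varepsilon\ell^d/2\ge\varepsilon^C$. All are occupied with probability at least $\pi_0=\varepsilon^{CP^{d-1}}$. In that case Lemma 4 forces a collision during the cycle.

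Summing over $w$ shows that each cycle multiplies the survival probability by at most $1-\pi_0$. For $T\ge P$, the collision probability is thus at least

$$
1-(1-\pi_0)^{\lfloor T/P\rfloor}\ge\tfrac12\min\{1,\ T\pi_0/(2P)\}.
$$

The bounds $1/(2P)\ge\varepsilon^P$ and $P\le6(1+R/V)$ complete the proof. ∎

### C. Comparison with the proposed controller

Say that a controller has *horizon $H$* if, at each time $t$, it acquires information only about obstacles that come within distance $uH$ of $z(t)$ during $[t,t+H]$. Such a controller has sensing radius at most $2VH$. Algorithm 1 with exact forecasts is an example, since $3\sqrt d\,L+7r\le H$.

**Corollary 1.** *Let $V\ge4u$.*

*(i) The supremum of the intensities $\lambda$ for which every crowd satisfying Assumption 1 almost surely admits an infinite collision-free admissible trajectory is, in the original units,*

$$
\Theta\big(r^{-d}(u/V)^{d/(d-1)}\big).
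$$

*(ii) Let $\varepsilon\le\varepsilon_0$ and $C\le H^*\le T$. With exact forecasts and a freely chosen start, the smallest horizon that achieves risk $\beta$ for every crowd satisfying Assumption 1 is $\Theta(H^*)$. A sensing radius of order $VH^*$ is necessary in the worst case.*

*Proof.* Part (i) combines Theorem 1(ii) and Theorem 3(i). The upper bound in (ii) is Theorem 1(i).

For the lower bound, let $R\le cVH^*$. If $c$ is small and $H^*$ exceeds a large constant, then $6R/V+5\le T$, and the exponent in Theorem 3(ii) is at most $(H^*)^{d-1}-2$. Since $T\varepsilon^{(H^*)^{d-1}}=\beta$, the risk is at least $\frac12\min\{1,4\beta\}>\beta$. This also excludes every horizon $H\le cH^*/2$. ∎

**Remark 3.** The lower bounds are worst-case statements over Assumption 1. The crowds (12) have time-varying velocities and are not among the steady flows of Theorem 2. Particular obstacle models may allow higher densities or shorter horizons.

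## V. Conclusion

For nonreactive crowds that can be forecast accurately, a sparsity condition on individual snapshots suffices for recursively feasible and collision-free MPC with high probability. In the plane, with obstacles at least four times faster than the robot, the worst-case critical density is of order $(u/(rV))^2$. Below a constant fraction of it, the optimal horizon is logarithmic in the mission time. For steady incompressible flows, this horizon is short enough for distributed Koopman learning to give an end-to-end guarantee with polynomial data. Practical constants, convex implementations of the terminal set, and obstacles that react to the robot remain open.
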